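\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{ass}{Condition}
\newtheorem{Thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{\bf Regression for compressed matrix-valued responses:
minimax rates under unknown row and column dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the regression $Y_i=\sum_l\beta_{1l}X_i\beta_{2l}^\top+E_i$,
$i=1,\dots,n$, when each response, whose dimensions are of order $p$, is
reduced on its own to $B$ bits before the model is fitted. Storing a
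truncated SVD of each response is the standard example. We assume a fixed
number of jointly well-conditioned factors, square predictors of fixed size
with singular values of order one, and matrix normal noise with unknown,
well-conditioned covariances. The signal has singular values of order
$\theta\sqrt p$, where $\theta$ exceeds a constant,
$\ln(n\theta)\lesssim p$ and $p\ln\theta\lesssim B\le p^2$. For a scalar
predictor taking $k$ fixed magnitudes in fixed proportions, and for
analogous matrix designs, we prove that the minimax relative squared error
over all compression schemes and estimators is of order
\[
\frac1{n\theta^2}+\frac1{\theta^{4k}}\min\Big\{1,\frac{p^2}{nB}\Big\}.
\]
The second term is absent if the responses are not compressed or the
covariances are known. It can dominate even when a single response
estimates its own mean consistently. For every scalar design satisfying our
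assumptions, we give bounds that match up to constant factors in the risk
and in $\theta$. The optimal procedure regresses truncated responses on the
predictor together with odd powers of its inverse, and then corrects the
remaining bias.
\end{abstract}

\section{Introduction}\label{sec:intro}
Regression with large matrix responses arises in imaging and
electroencephalography, where each subject contributes a matrix of
measurements and a few covariates. Such studies are often analyzed in two
stages. Each matrix is first reduced to a short summary, usually its leading
singular values and vectors, and the population model is then fitted to the
summaries. Population value decomposition \citep{PVD} is an example. The
first stage needs only one subject at a time, and the raw matrices need not
be stored or moved afterwards.

We ask what this first stage costs in the bi-linear model
\begin{equation}\label{eq:model}
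Y_i=\nu(X_i)+E_i,\qquad \nu(X)=\sum_{l=1}^d\beta_{1l}X\beta_{2l}^\top,
\qquad i=1,\dots,n.
\end{equation}
Here $Y_i$ is $p_1\times p_2$ with $p_1,p_2$ of order $p$, and we identify
the linear map $\nu$ with the matrix $\sum_l\beta_{2l}\otimes\beta_{1l}$.
\citet{DingCook} fitted the case $d=1$ by maximum likelihood, jointly with
the row and column covariances of the noise. \citet{ChenTang} avoided
covariance estimation. Their KRO-PRO-FAC algorithm computes the least
squares estimate and projects it onto sums of $d$ Kronecker products, using
the rearrangement of \citet{VLP}. They also proposed a two-stage variant,
KRO-PRO-FAC$(\alpha)$, which first truncates each response to rank $\alpha$,
and left its theory open. In their simulations the two algorithms are almost
indistinguishable under independent noise. Under AR(1) noise, as $n$ grows
from $1000$ to $3000$, the relative error of KRO-PRO-FAC falls from
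$0.157\%$ to $0.090\%$, whereas that of the variant only moves from
$0.391\%$ to $0.371\%$.

It is known that non-white noise biases singular vectors, and that diagonal
structure in the noise can be used to reduce this bias \citep{HeteroPCA}.
Averages of local eigenvectors in distributed PCA can also retain a bias
\citep{GSS,FWWZ}, which further rounds of communication reduce \citep{LZZ}.
These bias results concern particular procedures. They do not say whether a
better summary would avoid the problem. Lower bounds for arbitrary summaries
are available for Gaussian means \citep{BGMNW,BHO}, but these show no loss
in rate once the number of bits per observation is comparable to the number
of parameters, which for $\nu$ is $\mathcal O(p)$. The bounds of \citet{KW}
for low-rank recovery concern linear measurements and do not cover a
truncated SVD.

In this paper we determine the cost of the first stage, over all summaries
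of $B$ bits, when the noise is matrix normal with unknown covariances. We
assume that the factors, the square predictors and the covariances are well
conditioned, that the signal-to-noise ratio $\theta$ of one response in
spectral norm exceeds a constant, and that $\ln(n\theta)\lesssim p$ and
$p\ln\theta\lesssim B\le p^2$. If a scalar predictor takes $k$ fixed nonzero
magnitudes in fixed proportions, the minimax relative squared error is of
order
\begin{equation}\label{eq:rate}
\frac1{n\theta^2}+\frac1{\theta^{4k}}\min\Big\{1,\frac{p^2}{nB}\Big\}.
\end{equation}
The first term is the rate for uncompressed data. For
$\theta^{4k-2}\lesssim n\lesssim p^2/B$ the risk stays at order
$\theta^{-4k}$, whatever summary is used. The height of this plateau depends
on the number of magnitudes in the design, which plays no role in the
uncompressed rate. When $k=1$, KRO-PRO-FAC$(\alpha)$ at the true rank
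attains the optimal plateau. When $k\ge2$ it does not, and adding the
regressors $X_i^{-1},X_i^{-3},\dots,X_i^{-(2k-3)}$ repairs it.

Section~\ref{sec:method} describes the estimator. Section~\ref{sec:theory}
states the results, including a characterization for arbitrary scalar
designs bounded away from zero and infinity, and bounds for matrix
predictors. All proofs are in the appendix.

\section{Methodologies}\label{sec:method}
We write $\|M\|$, $\|M\|_F$, $M^+$ and $M^{(r)}$ for the spectral norm,
Frobenius norm, pseudoinverse and rank-$r$ truncated SVD of $M$. The
orthogonal projection onto a subspace $H$ is $P_H$, and $I(\cdot\,;\cdot)$
is mutual information in nats. For a linear map $\mu$ between matrix spaces
let $\tn{\mu}=\sup\{\|\mu(X)\|:\|X\|_F\le1\}$. The predictors are
non-random $q\times q$ matrices, and $r=dq$. We fix $d$, $q$ and a number
$K\ge4$. Unless stated otherwise, the positive constants $c,C$, and those
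implicit in $\asymp$, depend only on these three numbers.

\subsection{Compressed responses}
Let $p=p_1$, and collect the factors in the $p_j\times r$ matrices
$\beta_j=[\beta_{j1},\dots,\beta_{jd}]$, so that
$\nu(X)=\beta_1(I_d\otimes X)\beta_2^\top$. The noise is
\[
E_i=\Sigma_1^{1/2}Z_i\Sigma_2^{1/2},
\]
where the $Z_i$ are independent matrices of independent standard normal
entries. We call $\nu$, $\Sigma=(\Sigma_1,\Sigma_2)$ and $X$
\emph{admissible} if all singular values of, respectively,
\[
\beta_1/\theta\ \text{ and }\ \beta_2/\sqrt p,\qquad
\Sigma_1\ \text{ and }\ \Sigma_2,\qquad X
\]
lie in $[1/K,K]$. Then $\nu(X)$ has rank $r$, and its nonzero singular
values lie in $[s,K^6s]$, where $s=\theta\sqrt p/K^3$. In particular
$\|\nu\|_F\asymp s$. The regime of \citet{ChenTang} corresponds to
$\theta\asymp\sqrt p$.

\begin{definition}
A \emph{$B$-bit scheme} consists of summaries $T_i=t_i(Y_i,\omega)$, each
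taking values in a fixed set of at most $2^B$ elements, and an estimate
$\hat\nu=\hat\nu(T_1,\dots,T_n,\omega)$. Here $\omega$ is shared randomness
independent of the data. The maps are arbitrary measurable functions and may
depend on $d,K,\theta$ and on all the predictors. The minimax risk is
\[
\mathcal R=\inf_{B\text{-bit schemes}}\ \sup_{\nu,\Sigma\text{ admissible}}
\E\,\frac{\|\hat\nu-\nu\|_F^2}{\|\nu\|_F^2}.
\]
\end{definition}

\subsection{Truncation bias and inverse predictors}
Suppose that $q=1$, so that $\nu(x)=xM$ for a matrix $M$ of rank $d$. For
symmetric noise of norm $\mathcal O(\sqrt p)$ and large $\theta$,
Lemma~\ref{lem:expand} in the appendix gives
\[
\E(xM+E)^{(d)}=xM+x^{-1}M_1+x^{-3}M_2+\cdots,\qquad
\|M_l\|\le s\,(C/\theta^2)^l.
\]
The matrices $M_l$ depend on the unknown law of the noise, but the
dependence on $x$ is known. The first $k-1$ bias terms can therefore be
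removed by including $x^{-1},\dots,x^{-(2k-3)}$ as nuisance regressors. For
$q>1$ the same holds with monomials in the entries of $X^{-1}$.

Accordingly, for $k\ge1$ let $a_1,\dots,a_n\in\R^{q\times q}$ minimize
$\sum_i\|a_i\|_F^2$ subject to
\begin{equation}\label{eq:weights}
\sum_i\langle a_i,X\rangle X_i=X,\qquad \sum_iP(X_i^{-1})\,a_i=0,
\end{equation}
for all $X$ and all real homogeneous polynomials $P$ of degree $2l-1$,
$1\le l<k$. Denote the minimum by $V_k$, with $V_k=\infty$ if the
constraints are infeasible. Thus the $a_i$ are least squares weights for the
coefficient of $X$ in the augmented regression, and $V_k$ is the
corresponding variance factor. Ordinary least squares is the case $k=1$.
When $q=1$, $V_k$ is finite exactly when the $|X_i|$ take at least $k$
values.

\subsection{Extrapolated KRO-PRO-FAC algorithm}\label{sec:algo}
We quantize entrywise by $\mathcal Q(y)=\operatorname{round}(y+\xi)-\xi$,
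with a fresh shared variable $\xi$, uniform on $[-\frac12,\frac12]$, for each
entry. Only the integer is transmitted. The error is uniform on
$[-\frac12,\frac12]$ and independent of $y$ \citep{GrayStockham}. Let
$N=\lfloor c_1B/p\rfloor$. The constants $c_1$ and $C_1$ are fixed in
Appendix~\ref{app:upper}. Let $Z^\circ$ be a standard Gaussian
$p_1\times p_2$ matrix conditioned on
$\|Z^\circ\|\le z_0:=\sqrt{p_1}+\sqrt{p_2}+2\sqrt p$, and define the
remaining bias
\[
\Psi(\mu,\Sigma)(X)=\sum_i\langle a_i,X\rangle
\Big\{\E\big(\mu(X_i)+\Sigma_1^{1/2}Z^\circ\Sigma_2^{1/2}\big)^{(r)}-\mu(X_i)\Big\}.
\]
The algorithm of order $k$ is as follows.
\begin{enumerate}[\textbf{\textit{Step}} 1:]
\item Write $Y_i^{(r)}=\mathcal U_i\mathcal D_i\mathcal V_i^\top$. Transmit
$\mathcal Q(\mathcal U_i\mathcal D_i)$ and $\mathcal Q(s\mathcal V_i)$, and put
$\tilde Y_i=s^{-1}\mathcal Q(\mathcal U_i\mathcal D_i)\mathcal Q(s\mathcal V_i)^\top$.
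Also transmit the quantized first $N$ columns and first $N$ rows of
$Y_i-\tilde Y_i$. The two groups of integers are encoded as lattice points
in Euclidean balls of radii $C_1s$ and $C_1\sqrt{Np}$. If either falls
outside its ball, send a failure symbol, which is read as all matrices being
zero.
\item Compute $\bar\nu(X)=\sum_i\langle a_i,X\rangle\tilde Y_i$.
\item Add back $\tilde Y_i$ to recover the first $N$ columns of $Y_i$ up to
quantization error. Let $A_i$ be their residuals from ordinary least squares
on the predictors, and put
\[
\hat\Gamma_1=\frac1{(n-q^2)N}\sum_iA_iA_i^\top-\frac1{12}I.
\]
Define $\hat\Gamma_2$ in the same way from the rows. Choose an admissible
$\hat\Sigma$ minimizing
$\|\hat\Gamma_1-\tau_2\Sigma_1\|+\|\hat\Gamma_2-\tau_1\Sigma_2\|$, where
$\tau_j$ is the average of the first $N$ diagonal entries of $\Sigma_j$. If
$n\le2q^2$, take $\hat\Sigma=(I,I)$ instead.
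\item Output an admissible $\hat\nu$ minimizing
$\tn{\bar\nu-\hat\nu-\Psi(\hat\nu,\hat\Sigma)}$.
\end{enumerate}
The \emph{short version} omits Steps 3 and 4 and outputs the sum of $d$
Kronecker products nearest to $\bar\nu$ in Frobenius norm. Apart from
quantization, it is KRO-PRO-FAC$(r)$ with additional columns in the design
matrix.

\begin{remark}
Step 2 is a form of Richardson extrapolation. Related corrections vary the
noise level \citep{SIMEX} or the local sample size \citep{ZDW}; here the
variation comes from the design. Step 4 is a form of indirect inference
\citep{GMR}. We make no claim about the running time of Steps 3 and 4, which
are needed only when $nB>p^2$.
\end{remark}

\section{Theoretical Results}\label{sec:theory}
We use the following two conditions throughout.
\begin{ass}\label{c1}
The predictors $X_1,\dots,X_n$ are admissible and $p/K\le p_2\le Kp$.
\end{ass}
\begin{ass}\label{c2}
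For a sufficiently large constant $C_0=C_0(d,q,K)$,
\[
\theta\ge C_0,\qquad p\ge C_0\ln(n\theta),\qquad C_0\,p\ln\theta\le B\le p^2.
\]
\end{ass}
The lower limit on $B$ is enough to store a rank-$r$ SVD to the accuracy of
the noise. We first record how the two algorithms of \citet{ChenTang}
behave.

\begin{prop}\label{prop:kpf}
Let $q=1$ and assume Conditions~\ref{c1} and~\ref{c2}. The minimax risk for
uncompressed data is of order $1/(n\theta^2)$ and is attained by
KRO-PRO-FAC. The maximal risk of KRO-PRO-FAC$(d)$, computed without
quantization, is of order $1/(n\theta^2)+\theta^{-4}$.
\end{prop}

Our main result covers all summaries and all admissible scalar designs. Put
\[
\eta=\min\Big\{1,\frac{p^2}{nB}\Big\},\qquad
\mathcal F(t)=\min_{k\ge1}\Big\{\frac{V_k}{t^2}+\frac{\eta}{t^{4k}}\Big\}.
\]

\begin{Thm}\label{thm:scalar}
Let $q=1$ and assume Conditions~\ref{c1} and~\ref{c2}. Then
\[
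c\,\mathcal F(C\theta)\le\mathcal R\le C\,\mathcal F(c\theta).
\]
The upper bound is attained by the algorithm of Section~\ref{sec:algo} with
the minimizing order $k$, and also by its short version if $nB\le p^2$.
\end{Thm}

The constants do not depend on $k$ or on the spacing of the predictors. For
matrix predictors we have the following bounds.

\begin{Thm}\label{thm:matrix}
Let $q\ge1$ and $k\ge1$, and assume Conditions~\ref{c1} and~\ref{c2}.
\begin{enumerate}[(a)]
\item If $V_k\le K/n$, then the algorithm of order $k$ has risk at most
$C\{1/(n\theta^2)+\eta(c\theta)^{-4k}\}$. So does its short version if
$nB\le p^2$.
\item If the matrices $X_iX_i^\top$ share an eigenvector whose eigenvalue
takes at most $k$ values as $i$ varies, then
$\mathcal R\ge c\{1/(n\theta^2)+\eta(C\theta)^{-4k}\}$.
\end{enumerate}
\end{Thm}

\begin{example}
Fix distinct positive numbers $x_1,\dots,x_k$ and orthogonal matrices
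$O_1,\dots,O_{q^2}$ forming a basis of $\R^{q\times q}$. Let the design
consist of the matrices $x_jO_l$, up to sign, each used for at least a fixed
fraction of the sample. The hypothesis of (b) is immediate. Products of the
scalar weights for $x_1,\dots,x_k$ with the basis dual to the $O_l$, divided
equally among replicates and given the same signs, satisfy
Eq.~\eqref{eq:weights}. Hence the hypothesis of (a) also holds when $K$ is
large enough.
\end{example}

\begin{corollary}\label{cor:threshold}
Fix $k$, and suppose that the hypotheses of both parts of
Theorem~\ref{thm:matrix} hold. Then $\mathcal R$ has the order in
Eq.~\eqref{eq:rate}, with constants depending also on $k$. In particular,
\[
\mathcal R\asymp\frac1{n\theta^2}\quad\text{if and only if}\quad
\theta^{4k-2}\gtrsim\min\{n,\,p^2/B\}.
\]
\end{corollary}

Take $n\ge p$ and $B$ of order $p\ln p$. Up to logarithmic factors,
compression then preserves the rate exactly when the singular values of the
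signal are at least $p^{k/(2k-1)}$. The thresholds are
$p,\,p^{2/3},\,p^{3/5},\dots$. The first is the signal strength studied by
\citet{ChenTang}, and the sequence decreases to the noise level $p^{1/2}$.
No admissible scalar design reaches this limit.

\begin{corollary}\label{cor:loss}
In the setting of Theorem~\ref{thm:scalar}, every design satisfies
\[
\mathcal R\ge\frac{c}{n\theta^2}\,\min\{n,\,p^2/B\}^{c/\ln\theta}.
\]
\end{corollary}

\begin{remark}\label{rem:known}
If $\Sigma$ is known and $V_1\le K/n$, then Step 4 with $k=1$ and
$\hat\Sigma=\Sigma$ has risk at most $C/(n\theta^2)$; see
Eq.~\eqref{eq:final}. The loss therefore requires both compression and an
unknown covariance.
\end{remark}

\begin{remark}
The idea of the lower bound is easiest to describe for $d=q=1$. If $\beta_2$
is standard Gaussian and $\Sigma_2=I$, the columns of one response are a
sample from $\mathcal N(0,\Sigma_1+X_i^2\beta_1\beta_1^\top)$. A short
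summary can convey the leading eigenvector of this covariance, but little
about its weak, randomly oriented components. A design with $k$ magnitudes
supplies $k$ leading eigenvectors. We construct $\Sigma_1$ so that
$\beta_1$ makes an angle of at least $(c/\theta^2)^k$ with their span, and
show that the missing direction cannot be located from $o(p^2)$ bits in
total. The proof bounds the Fisher information of the summaries and applies
a van Trees argument \citep{GillLevit}, following the strategy of
\citet{BHO}. For $k=1$ the obstruction is related to the communication cost
of estimating correlations \citep{HLPS}.
\end{remark}

\section{Conclusion}
Under Conditions~\ref{c1} and~\ref{c2}, we have determined the cost of
compressing matrix responses before regression for scalar designs and for a
family of matrix designs. With unknown row and column covariances, the bias
left by truncation reflects a limit on all short summaries, and variation in
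the magnitude of the predictors lowers that limit. Several questions remain.
We do not have matching bounds for arbitrary matrix designs. Our conditions
exclude nearly singular predictors, and hence the Gaussian design simulated
by \citet{ChenTang}. The lower bound uses a covariance of unknown
orientation and need not hold for a small family, such as AR(1) covariances.
Finally, our procedure uses $d$, $K$ and $\theta$, and we have not studied
adaptation to them.

\appendix
\section{Proofs of Stated Results}
The constant $C_0$ in Condition~\ref{c2} is chosen last. No other constant
depends on it.

\subsection{Expansion of a truncated response}
The following lemma uses the resolvent expansion of \citet{Kato}; see
\citet{Xia} for the corresponding series for singular projections.

\begin{lemma}\label{lem:expand}
Let $M$ have rank $r$ and nonzero singular values at least $s$, and let
$\|E\|\le\kappa\le s/4$. Then
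\[
(M+E)^{(r)}=M+E-\sum_{j\ge1}\Phi_j(M,E),
\]
where $\Phi_j$ is a homogeneous polynomial of degree $j$ in $E$. If
$(M',E')$ is another such pair, then
\begin{align}
\|\Phi_j(M,E)\|&\le s(2\kappa/s)^j,\label{eq:size}\\
\|\Phi_j(M,E)-\Phi_j(M',E')\|&\le(j+1)(2\kappa/s)^j
\Big(\|M-M'\|+\frac s\kappa\|E-E'\|\Big).\label{eq:lip}
\end{align}
For fixed $E$ and admissible $\nu$, the map $X\mapsto\Phi_j(\nu(X),E)$ on
admissible $X$ is a homogeneous polynomial of degree $j-1$ in the entries of
$X^{-1}$.
\end{lemma}

\begin{proof}
Let $\mathcal M=\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$,
define $\mathcal E$ likewise, and put $G(z)=(z-\mathcal M)^{-1}$. On the
circle $|z|=s/2$ we have $\|G\|\le2/s$. By Weyl's inequality, this circle
encloses all eigenvalues of $\mathcal M+\mathcal E$ except the $2r$ largest
in modulus. Hence $M+E-(M+E)^{(r)}$ is the upper right block of
\[
\frac1{2\pi\mathrm i}\oint z(z-\mathcal M-\mathcal E)^{-1}dz
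=\sum_{j\ge0}\frac1{2\pi\mathrm i}\oint zG(\mathcal EG)^j\,dz.
\]
Let $\Phi_j$ be that block of the $j$th term. The term $j=0$ vanishes.
Bounding the integrand gives Eq.~\eqref{eq:size}. Replacing one factor at a
time and using $\|G-G'\|\le(2/s)^2\|M-M'\|$ gives Eq.~\eqref{eq:lip}.

If $\mathcal P$ is the projection onto the kernel of $\mathcal M$, then on
the circle
\begin{equation}\label{eq:laurent}
G(z)=z^{-1}\mathcal P-\sum_{l\ge1}z^{l-1}(\mathcal M^+)^l.
\end{equation}
Every term in the residue of $zG(\mathcal EG)^j$ therefore contains exactly
$j-1$ factors $\mathcal M^+$. When $M=\nu(X)$, the projection $\mathcal P$
does not depend on $X$, and
$M^+=(\beta_2^\top)^+(I_d\otimes X^{-1})\beta_1^+$ is linear in $X^{-1}$.
\end{proof}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:scalar}
and~\ref{thm:matrix}}\label{app:upper}
Assume either that $q=1$ and $V_k<\infty$, or that $V_k\le K/n$. We show that
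the algorithm has risk at most
\begin{equation}\label{eq:upper}
C\{V_k\theta^{-2}+\eta\,(C/\theta^4)^k\},
\end{equation}
and that the short version satisfies this bound with $\eta$ replaced by $1$.
Eq.~\eqref{eq:weights} and the Cauchy--Schwarz inequality give $V_k\ge c/n$.

\textbf{Step 1: The summaries.}
The event $\mathcal G=\{\max_i\|Z_i\|\le z_0\}$ has probability at least
$1-ne^{-2p}$. On it $\|E_i\|\le\kappa:=Kz_0$, where $\kappa/s\le C/\theta$.
We then have $\|Y_i-Y_i^{(r)}\|\le\kappa$ and $\|\mathcal D_i\|\le Cs$. The
quantization errors of the two factors have Frobenius norm at most
$C\sqrt p$. Consequently, before any failure is declared,
\begin{equation}\label{eq:quant}
\|\tilde Y_i-\nu(X_i)\|_F\le C\sqrt p,\qquad \|Y_i-\tilde Y_i\|\le C\sqrt p.
\end{equation}
Thus no failure occurs on $\mathcal G$ if $C_1$ is large enough. A ball of
radius $t\ge\sqrt D$ in $\R^D$ contains at most $(Ct/\sqrt D)^D$ lattice
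points. Each summary therefore uses at most $Cp\ln\theta+CNp$ bits. This is
at most $B$ if $c_1$ is small and $C_0$ is large, and then also
$1\le N\le\min\{p_1,p_2\}$ and $N\asymp B/p$.

We always have $\|\tilde Y_i\|_F\le Cs$, so the loss of either version is at
most $CnV_k$. The complement of $\mathcal G$ contributes at most
$Cn^2e^{-2p}V_k\le CV_k/\theta^2$ to the risk.

Given $\mathcal G$, the $Z_i$ are independent copies of $Z^\circ$ and
$\E[\tilde Y_i\mid Y_i]=Y_i^{(r)}$. Hence
$\Xi=\bar\nu-\nu-\Psi(\nu,\Sigma)$ is a sum of independent centered terms,
and Eq.~\eqref{eq:quant} gives
\begin{equation}\label{eq:var}
\E[\tn{\Xi}^2\mid\mathcal G]\le\E[\|\Xi\|_F^2\mid\mathcal G]\le CpV_k.
\end{equation}

\textbf{Step 2: The remaining bias.}
Put $E^\circ=\Sigma_1^{1/2}Z^\circ\Sigma_2^{1/2}$ and apply
Lemma~\ref{lem:expand}. Terms of odd degree in $E^\circ$ have mean zero.
Terms of degree $2l$ with $1\le l<k$ are removed by Eq.~\eqref{eq:weights}.
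Thus, for admissible $\mu$,
\begin{equation}\label{eq:series}
\Psi(\mu,\Sigma)(X)=-\sum_{l\ge k}\sum_i\langle a_i,X\rangle\,
\E\,\Phi_{2l}(\mu(X_i),E^\circ).
\end{equation}
Let $\Delta(\Sigma,\Sigma')$ be the supremum of
$\|\Sigma_1^{1/2}Z\Sigma_2^{1/2}-(\Sigma_1')^{1/2}Z(\Sigma_2')^{1/2}\|$ over
$\|Z\|\le1$. We claim that for admissible arguments, with
$\varrho=(C/\theta^2)^k\le1/2$,
\begin{equation}\label{eq:psi}
\tn{\Psi(\mu,\Sigma)}\le\varrho s,\qquad
\tn{\Psi(\mu,\Sigma)-\Psi(\mu',\Sigma')}
\le\varrho\{\tn{\mu-\mu'}+s\Delta(\Sigma,\Sigma')\}.
\end{equation}
If $V_k\le K/n$, then $\sum_i\|a_i\|_F\le\sqrt K$. The claim follows by
summing Eqs.~\eqref{eq:size} and~\eqref{eq:lip} over $j=2l\ge2k$.

If $q=1$, write $x_i=X_i$. Since
$\Phi_{2l}(\mu(x_i),E^\circ)=x_i^{1-2l}\Phi_{2l}(\mu(1),E^\circ)$, the same
summation applies once we show that
\begin{equation}\label{eq:moment}
\Big|\sum_ia_ix_i^{1-2l}\Big|\le(2K^2)^l\qquad(l\ge k).
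\end{equation}
Let $f(z)=z^l$, and let $P$ minimize
$\sum_ix_i^2\{f(x_i^{-2})-P(x_i^{-2})\}^2$ over polynomials of degree less
than $k$. The sum in Eq.~\eqref{eq:moment} equals $P(0)$. The polynomial
$f-P$ has at least $k$ distinct zeros in $[K^{-2},K^2]$. Otherwise, let $Q$
be the monic polynomial with a simple zero at each sign change of $f-P$ in
that interval. Then $\deg Q<k$, and $(f-P)Q$ has constant sign there. The
normal equations force it to vanish at every $x_i^{-2}$. Every zero of $Q$
is a zero of $f-P$, so $f-P$ vanishes at all these points. At least $k$ of
them are distinct, which is a contradiction. Thus $P$ interpolates $f$ at
$k$ points of $[K^{-2},K^2]$. The interpolation remainder gives
$|P(0)|=|P(0)-f(0)|\le\binom lkK^{2l}$, which proves Eq.~\eqref{eq:moment}.

\textbf{Step 3: The covariance estimate.}
Let $\Delta=\Delta(\hat\Sigma,\Sigma)$, which is always at most $C$. We claim
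that
\begin{equation}\label{eq:cov}
\E[\Delta^2\mid\mathcal G]\le C\eta.
\end{equation}
This is immediate if $n\le2q^2$ or $nN\le p$, since then $\eta\ge c$.
Otherwise we analyze the algorithm with failures disabled. It agrees with
the actual algorithm on $\mathcal G$, and conditioning on $\mathcal G$ costs
at most a factor of two.

The recovered columns equal those of $Y_i$ plus independent uniform errors
of variance $1/12$. Hence $\E\hat\Gamma_1=\Gamma_1:=\tau_2\Sigma_1$. For a
unit vector $y$, we can write $\sum_i\|A_i^\top y\|^2=\|L\xi\|^2$, where $L$
has $(n-q^2)N$ rows, $\|L\|\le C$, and $\xi$ consists of the independent
Gaussian and uniform errors. The Hanson--Wright inequality \citep{RV} gives
\[
\mathbb P\{|y^\top(\hat\Gamma_1-\Gamma_1)y|>t\}\le2e^{-cnN\min\{t,t^2\}}.
\]
A union bound over a $1/4$-net of at most $9^p$ unit vectors, followed by
integration in $t$, yields $\E\|\hat\Gamma_1-\Gamma_1\|^2\le Cp/(nN)$. The
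same holds for $\Gamma_2:=\tau_1\Sigma_2$. Passing to the minimizing
admissible pair at most doubles the sum of the two errors. Finally,
\[
\Sigma_1^{1/2}Z\Sigma_2^{1/2}=(\tau_1\tau_2)^{-1/2}\,\Gamma_1^{1/2}Z\Gamma_2^{1/2},
\]
where $\tau_1\tau_2$ is an average of diagonal entries of $\Gamma_1$. The
square root is Lipschitz in spectral norm on matrices bounded below by
$K^{-2}I$. This proves Eq.~\eqref{eq:cov}.

\textbf{Step 4: The estimation error.}
By Eq.~\eqref{eq:psi}, the objective in the last step of the algorithm is at
most $\tn\Xi+\varrho s\Delta$ at $\nu$, and hence also at $\hat\nu$. The
triangle inequality and Eq.~\eqref{eq:psi} give
\begin{equation}\label{eq:final}
(1-\varrho)\tn{\hat\nu-\nu}\le2(\tn\Xi+\varrho s\Delta).
\end{equation}
The values of $\hat\nu-\nu$ have rank at most $2r$, so
$\|\hat\nu-\nu\|_F\le C\tn{\hat\nu-\nu}$. Eqs.~\eqref{eq:var}
and~\eqref{eq:cov} now give Eq.~\eqref{eq:upper}.

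For the short version, let $R(\mu)$ be the rearrangement of \citet{VLP}. It
preserves the Frobenius norm, and it is a $q\times q$ array of the blocks
$\mu(e_ae_b^\top)^\top$. Hence $\|R(\mu)\|\le q\tn\mu$. Since $R(\nu)$ has
rank $d$ and $R(\hat\nu)=R(\bar\nu)^{(d)}$,
\begin{equation}\label{eq:short}
\|\hat\nu-\nu\|_F\le2\sqrt{2d}\,\|R(\bar\nu-\nu)\|\le C\tn{\bar\nu-\nu}.
\end{equation}
The right side is at most $C(\tn\Xi+\varrho s)$, which completes the
proof.\qed

\subsection{An information inequality}
We use three known facts. The group $SO(\ell)$ carries its Haar measure and
the metric induced by the Frobenius norm.
\begin{enumerate}[(F1)]
\item If $\E e^{\langle t,G\rangle}\le e^{\sigma^2\|t\|^2/2}$ for all $t$,
then $\E\|\E[G\mid T]\|^2\le2\sigma^2I(G;T)$. This follows from the
variational formula for relative entropy. The hypothesis holds with
$\sigma^2=1$ for a standard Gaussian vector, and with $\sigma^2=\rho^2/D$
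for a uniform point on the sphere of radius $\rho$ in $\R^D$.
\item The Ricci curvature of $SO(\ell)$ is $(\ell-2)/4$ \citep{Meckes}. If
the Hessian of a smooth function $h$ is at most $(\ell-2)/8$, then under the
law with density proportional to $e^h$ we have
$\operatorname{Var}f\le\frac8{\ell-2}\E\|\nabla f\|^2$ \citep{BE}.
\item Suppose that $c_j>0$ and $\sum_jc_jP_{H_j}\preceq I$, and that
$f_j(Q)\ge0$ depends only on the restriction $Q|_{H_j}$. Then
$\int\prod_jf_j^{c_j/2}\le\prod_j(\int f_j)^{c_j/2}$ on $SO(\ell)$
\citep[Theorem~6 and Proposition~9]{BCLM}.
\end{enumerate}
We need the standard entropy form of (F3). Let $Q$ be Haar distributed and
let $T$ be a finite-valued function of $Q$. Take $f_j$ to be the density of
$Q|_{H_j}$ given $T$, relative to its unconditional law. The variational
formula and (F3), averaged over $T$, give
$\sum_jc_jI(Q|_{H_j};T)\le2I(Q;T)$. Now let $(\gamma,H)$ be a random pair of
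a bounded nonnegative weight and a subspace. Applying the last inequality to
independent copies and using the law of large numbers gives
\begin{equation}\label{eq:BL}
\E_{\gamma,H}\big[\gamma\,I(Q|_H;T)\big]\le2\,\|\E[\gamma P_H]\|\,I(Q;T),
\end{equation}
where the information on the left is computed with $H$ fixed.

\begin{lemma}\label{lem:info}
There is $\epsilon\in(0,1/6]$, depending only on $K$, with the following
property. Let $\ell\ge8$, $p_2\le2K\ell$, $1\le k\le\ell/2$ and $B\ge1$. Let
$F$ be a uniformly distributed $\ell\times k$ matrix with orthonormal
columns. Given $F$, let $W\in\R^{\ell\times p_2}$ have independent
$\mathcal N(0,I+FD_0F^\top)$ columns, where $D_0$ is a fixed symmetric matrix
with $\|D_0\|\le3\epsilon$. For a fixed vector $\varphi$ with
$\|\varphi\|\le1$, put $G=(I-FF^\top)WW^\top F\varphi$. If $T=t(W)$ takes at
most $2^B$ values, then
\[
\E\big\|\E[G\mid T,F,W^\top F]\big\|^2\le CkB.
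\]
\end{lemma}

\begin{proof}
Let $\Lambda=8(\sqrt\ell+\sqrt{p_2})^2\le C\ell$. Gaussian concentration
gives $\E[\|W\|^4;\|W\|^2>\Lambda]\le C$.

We first bound the posterior second moment of $F$. Regard $F$ as the first
$k$ columns of a Haar matrix $O\in SO(\ell)$. Given $W$, the matrix $O$ has
density proportional to $e^h$, where
\[
h(O)=\tfrac12\tr(D_1O^\top WW^\top O)
\]
and $D_1$ is $I-(I+D_0)^{-1}$ padded with zeros. We have
$\|D_1\|\le6\epsilon$. Put $\Gamma=O^\top WW^\top O$. For skew-symmetric
$A$, the second derivative of $h$ along the geodesic $Oe^{tA}$ is
\[
\tfrac12\tr\{D_1(A^2\Gamma-2A\Gamma A+\Gamma A^2)\}
\le12\epsilon\|W\|^2\|A\|_F^2.
\]
Choose $\epsilon$ so that $12\epsilon\Lambda\le(\ell-2)/8$. The posterior is
invariant under $F\mapsto-F$. Applying (F2) to the $1$-Lipschitz functions
$\langle y,Oe_j\rangle$, with $\|y\|=1$ and $j\le k$, gives
\begin{equation}\label{eq:post}
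\|\E[FF^\top\mid W]\|\le\frac{8k}{\ell-2}\qquad\text{if }\|W\|^2\le\Lambda.
\end{equation}

By rotation invariance we may write $(W,F)=(QW_0,QF_0)$, where $(W_0,F_0)$
has the law of $(W,F)$ and $Q$ is an independent Haar rotation. Then
$G=QG_0$, with $G_0$ defined from $(W_0,F_0)$. By Jensen's inequality it
suffices to condition on the larger collection $(T,QF_0,W_0,F_0)$.

Fix $W_0$ and $F_0$, and let $H$ be the span of $G_0$ and the columns of
$F_0$. Given $QF_0$, the vector $QG_0$ is uniform on a sphere of radius
$\|G_0\|$ in a space of dimension $\ell-k$. By (F1) and the chain rule,
\begin{equation}\label{eq:sphere}
\E_Q\|\E_Q[QG_0\mid T,QF_0]\|^2\le\frac{2\|G_0\|^2}{\ell-k}\,I(Q|_H;T).
\end{equation}
For fixed $W_0$, the function $T=t(QW_0)$ does not depend on $F_0$. We can
therefore average over $F_0$ using Eq.~\eqref{eq:BL} with
$\gamma=\|G_0\|^2$. If $\|W_0\|^2\le\Lambda$, then
\[
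\|G_0\|^2P_H=\|G_0\|^2F_0F_0^\top+G_0G_0^\top
\preceq3\Lambda^2F_0F_0^\top+2W_0W_0^\top F_0F_0^\top W_0W_0^\top.
\]
By Eq.~\eqref{eq:post}, the conditional mean of this matrix given $W_0$ has
norm at most $Ck\ell$. Since $I(Q;T)\le B\ln2$, the average of
Eq.~\eqref{eq:sphere} is at most $CkB$. The event $\|W_0\|^2>\Lambda$
contributes at most $C$, because $\|G_0\|\le\|W_0\|^2$.
\end{proof}

\subsection{A least favorable covariance}
Fix $\epsilon$ as in Lemma~\ref{lem:info} and $k\ge0$. Index the coordinates
of $\R^{k+1}$ by $0,\dots,k$, and let $u$ be the coordinate vector of index
$0$. Let $D$ be the symmetric tridiagonal matrix with off-diagonal entries
$\epsilon$ and diagonal $(2\epsilon,0,\dots,0)$. Then $\|D\|\le3\epsilon$.
For $t>0$, let $\lambda(t)$ be the largest eigenvalue of
$D+t\theta^2uu^\top$, with unit eigenvector $w(t)$.

\begin{lemma}\label{lem:jacobi}
For any $t_1,\dots,t_k\in[K^{-2},K^2]$ there is a unit vector $b$ such that
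\[
\delta:=\langle b,u\rangle\ge(C\theta^2)^{-k},\qquad
|\langle b,w(t)\rangle|\le\delta\prod_{j=1}^k\Big|1-\frac{t_j}t\Big|
\quad\text{for all }t>0.
\]
\end{lemma}

\begin{proof}
Put $y=\lambda(t)/(2\epsilon)$ and $y_j=\lambda(t_j)/(2\epsilon)$. The
Rayleigh quotient at $u$ and Weyl's inequality give
\[
y-1\ge\frac{t\theta^2}{2\epsilon},\qquad
|y-y_j|\le\frac{\theta^2|t-t_j|}{2\epsilon},\qquad 1<y_j\le C\theta^2.
\]
Let $U_l$ be the Chebyshev polynomials of the second kind. The last $k$
eigenvector equations give $w_l(t)=w_0(t)U_{k-l}(y)/U_k(y)$. Define
$\tilde b$ by the polynomial identity
\[
\sum_{l=0}^k\tilde b_lU_{k-l}(z)=2^k\prod_{j=1}^k(z-y_j).
\]
Comparing leading coefficients gives $\tilde b_0=1$. The $U_l$ are
orthonormal for the semicircle law on $[-1,1]$, so
$\|\tilde b\|\le2^k\prod_j(1+y_j)\le(C\theta^2)^k$. The zeros of $U_k$ lie
in $[-1,1]$, so $U_k(y)\ge2^k(y-1)^k$. Since $|w_0(t)|\le1$,
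\[
|\langle\tilde b,w(t)\rangle|\le\prod_j\frac{|y-y_j|}{y-1}
\le\prod_j\frac{|t-t_j|}{t}.
\]
Take $b=\tilde b/\|\tilde b\|$.
\end{proof}

\subsection{Proof of the lower bounds in Theorems~\ref{thm:scalar}
and~\ref{thm:matrix}}\label{app:lower}
Suppose that the $X_iX_i^\top$ share an eigenvector, as they always do when
$q=1$. After an orthogonal change of predictor coordinates we have
$X_iX_i^\top e_1=x_i^2e_1$ with $x_i\in[1/K,K]$. Let $V_k^\circ$ be the
variance factor of the scalar design $x_1,\dots,x_n$. It equals $V_k$ when
$q=1$. We prove that
\begin{equation}\label{eq:lower}
\mathcal R\ge c\min\big\{V^\circ_{k+1}\theta^{-2},\ \eta(C\theta)^{-4k}\big\}
\qquad(0\le k\le p/4).
\end{equation}

\textbf{Step 1: The prior.}
The reciprocal of $V^\circ_{k+1}$ is the residual sum of squares from
regressing $x$ on the nuisance regressors. That is,
\begin{equation}\label{eq:dual}
\frac1{V^\circ_{k+1}}=\min\Big\{\sum_ix_i^2P(x_i^{-2})^2:\ \deg P\le k,\ P(0)=1\Big\}.
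\end{equation}
There is a minimizer $P(z)=\prod_{j=1}^k(1-t_jz)$ with all
$t_j\in[K^{-2},K^2]$. If the $x_i^2$ take at most $k$ values, use those
values, with repetitions if needed. Otherwise, the normal equations show that
$P$ is an orthogonal polynomial of degree $k$ for the counting measure of the
points $x_i^{-2}$, so its $k$ zeros lie in their convex hull. Take $b$ and
$\delta$ from Lemma~\ref{lem:jacobi} for these $t_j$. Then
\begin{equation}\label{eq:leak}
\sum_i\langle b,w(x_i^2)\rangle^2\le K^2\delta^2/V^\circ_{k+1}.
\end{equation}

Let $m=p-r+1$. Embed $\R^{k+1}$ as a subspace $H$ of $\R^m$, extend $D$ by
zero, and put $m'=\dim H^\perp\ge p/2$. Let $O$ be Haar distributed on
$SO(m)$, let $\beta_2$ be an independent standard Gaussian matrix, and set
\[
\beta_1=\theta\begin{pmatrix}Ou&0\\0&I_{r-1}\end{pmatrix},\qquad
\Sigma_1=\begin{pmatrix}I+ODO^\top&0\\0&I_{r-1}\end{pmatrix},\qquad\Sigma_2=I.
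\]
These parameters are admissible except on an event, determined by $\beta_2$,
of probability at most $e^{-cp}$.

Consider a scheme with maximal risk $\bar{\mathcal R}$. Let $z$ be the first
column of $\beta_2$. The first $m$ rows of $\nu(e_1e_1^\top)$ equal
$\theta Ouz^\top$. Define $\hat u$ by multiplying the corresponding rows of
$\hat\nu(e_1e_1^\top)$ by $z/(\theta\|z\|^2)$, and put $\hat u=0$ on the
exceptional event. Then $\hat u$ is a function of the summaries, $\omega$
and $\beta_2$, and
\begin{equation}\label{eq:reduce}
\rho^2:=\E\|\hat u-Ou\|^2\le C\bar{\mathcal R}+e^{-cp}.
\end{equation}

\textbf{Step 2: A van Trees inequality.}
Let $h$ range over an orthonormal basis of $H^\perp$. Put
$A_h=hb^\top-bh^\top$ and $\partial_hf(O)=\frac d{dt}f(Oe^{tA_h})|_{t=0}$.
Given $(\beta_2,\omega)$, the probability of any value of $(T_1,\dots,T_n)$
is smooth in $O$, and is either always positive or always zero. Let $S_h$ be
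$\partial_h$ of its logarithm, and let $J=\sum_h\E S_h^2$. Since
$\partial_h(Oh)=-Ob$, integration by parts with respect to Haar measure
gives
\[
\E[\langle\hat u,Oh\rangle S_h]=\E\langle\hat u,Ob\rangle\ge\delta-\rho.
\]
On the left we may replace $\hat u$ by $\hat u-Ou$, because $u\perp h$.
Summing over $h$ and applying the Cauchy--Schwarz inequality gives
$\rho\sqrt J\ge m'(\delta-\rho)$. Hence
\begin{equation}\label{eq:vt}
\rho^2\ge\frac{c\,\delta^2}{1+J/p^2}.
\end{equation}
The summaries are independent given $(O,\beta_2,\omega)$, so
$J=\sum_iJ_i$, where $J_i$ is defined in the same way from $T_i$ alone.

\textbf{Step 3: The score of one response.}
Fix $i$, and write $x=x_i$ and $w=w(x^2)$. The first row of
$(I_d\otimes X_i)\beta_2^\top$ is $xv^\top$ for a standard Gaussian vector
$v$. It is independent of the other rows, because the first row of
$I_d\otimes X_i$ is orthogonal to the others. Let $\zeta$ consist of those
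other rows, the last $r-1$ rows of $Y_i$, and $\omega$. Then $\beta_2$ is a
function of $(v,\zeta)$. The first $m$ rows of $Y_i$ can be written as
$OY_0$, where
\[
Y_0=x\theta uv^\top+(I+D)^{1/2}Z
\]
with $Z$ standard Gaussian. The variables $O$, $\zeta$ and $(Y_0,v)$ are
independent.

The columns of $Y_0$ are independent $\mathcal N(0,\Omega)$ vectors, where
$\Omega=I+D+x^2\theta^2uu^\top$. Gaussian conditioning gives
$v=Y_0^\top\psi+\tau g$, where $g$ is standard Gaussian and independent of
$Y_0$, and
\[
\tau^{-2}=1+x^2\theta^2u^\top(I+D)^{-1}u,\qquad
\psi=\tau^2x\theta(I+D)^{-1}u\in H.
\]
In particular $\|\psi\|^2/\tau^2\le\|(I+D)^{-1}\|\le2$. The law of $v$ does
not depend on $O$. The score of $Y_i$ given $\beta_2$ is therefore obtained
by differentiating the joint log-density
\[
-\tfrac12\tr(Y_0^\top\Omega^{-1}Y_0)-\tfrac1{2\tau^2}\|v-Y_0^\top\psi\|^2
\]
with $OY_0$ held fixed, so that $\partial_hY_0=-A_hY_0$. The result is
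\[
h^\top Y_0\big\{Y_0^\top(I-\Omega^{-1})b+\tau^{-1}\langle\psi,b\rangle g\big\}.
\]
The vector $w$ is an eigenvector of $\Omega$. By interlacing, the
eigenvalues of $\Omega$ on $w^\perp$ lie in $[1-3\epsilon,1+3\epsilon]$.
Hence $(I-\Omega^{-1})b=\gamma w+f$, with $|\gamma|\le|\langle b,w\rangle|$,
$f\in H\cap w^\perp$ and $\|f\|\le1$. The scores are thus the coordinates in
$H^\perp$ of
\begin{equation}\label{eq:score}
\gamma P_{H^\perp}Y_0Y_0^\top w\;+\;P_{H^\perp}Y_0Y_0^\top f\;+\;
\tau^{-1}\langle\psi,b\rangle P_{H^\perp}Y_0g.
\end{equation}

\textbf{Step 4: The information in one summary.}
The score of $T_i$ is the conditional mean of Eq.~\eqref{eq:score} given
$(T_i,O,\beta_2,\omega)$. These variables are measurable with respect to
$\mathcal A=\sigma(T_i,O,P_HY_0,g,\zeta)$. By Jensen's inequality, it
suffices to bound the second moment of the conditional mean of each term
given $\mathcal A$.

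The matrix $P_{H^\perp}Y_0$ is standard Gaussian on $H^\perp$ and is
independent of $(O,P_HY_0,g,\zeta)$. The first term therefore has second
moment $\gamma^2m'p_2(1+\lambda(x^2))\le Cp^2\theta^2\gamma^2$, even before
conditioning.

For the third term, let $\bar Z=\E[P_{H^\perp}Y_0\mid\mathcal A]$. By (F1),
$\E\|\bar Z\|_F^2\le2B\ln2$. The vector $g$ is independent of
$(Y_0,O,\zeta)$, and these determine $T_i$. Hence $\bar Z$ is independent of
$g$, and $\E\|\bar Zg\|^2=\E\|\bar Z\|_F^2$. This term contributes at most
$CB$.

The second term vanishes if $k=0$. Otherwise, condition on
$(Ow,\,w^\top Y_0,\,g,\,\zeta)$ and identify $(Ow)^\perp$ with $\R^\ell$,
where $\ell=m-1\ge p/2$. Let the columns of $F_*$ be an orthonormal basis of
$H\cap w^\perp$, and put $F=OF_*$ and $W=OP_{w^\perp}Y_0$. Since $w$ is an
eigenvector of $\Omega$, the row $w^\top Y_0$ is independent of
$P_{w^\perp}Y_0$. Thus $(W,F)$ has the law in Lemma~\ref{lem:info}, with
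$D_0=F_*^\top(\Omega-I)F_*$, and $T_i$ is a function of $W$. After
multiplication by $O$, the second term is the vector $G$ of that lemma with
$\varphi=F_*^\top f$. The remaining information in $\mathcal A$ consists of
$T_i$, $F$, $W^\top F$ and $O|_{H^\perp}$. The last of these is independent
of $W$ given $O|_H$, and can be dropped. This term therefore contributes at
most $CkB$.

Adding the three bounds and using Eq.~\eqref{eq:leak}, we obtain
\[
J\le C\big\{p^2\theta^2\delta^2/V^\circ_{k+1}+(k+1)nB\big\}.
\]
Eq.~\eqref{eq:vt}, Lemma~\ref{lem:jacobi} and $k+1\le2^k$ now give
\[
\rho^2\ge c\min\Big\{\frac{V^\circ_{k+1}}{\theta^2},\frac{\eta\delta^2}{k+1}\Big\}
\ge c\min\Big\{\frac{V^\circ_{k+1}}{\theta^2},\ \eta(C\theta)^{-4k}\Big\}.
\]
We have $V_1^\circ\asymp1/n$ and $\eta\ge1/n\ge V_1^\circ/\theta^2$. The case
$k=0$, Eq.~\eqref{eq:reduce} and Condition~\ref{c2} therefore show that
$\bar{\mathcal R}\ge c/(n\theta^2)$. The exponential term in
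Eq.~\eqref{eq:reduce} is consequently at most $C\bar{\mathcal R}$ for every
$k$, and Eq.~\eqref{eq:lower} follows.

\textbf{Step 5: The choice of $k$.}
For Theorem~\ref{thm:scalar}, let $k\ge1$ be the least integer with
$V_{k+1}\theta^{-2}\ge\eta(C\theta)^{-4k}$, where $C\ge1$ is the constant in
Eq.~\eqref{eq:lower}. Since $V_{k+1}\ge V_1\ge c/n$, Condition~\ref{c2}
ensures that $k\le p/4$. Eq.~\eqref{eq:lower} gives
$\mathcal R\ge c\eta(C\theta)^{-4k}$. We also have
$V_k\theta^{-2}\le\eta(C\theta)^{-4(k-1)}$, by minimality if $k\ge2$ and by
$V_1\theta^{-2}\le\eta$ if $k=1$. Applying Eq.~\eqref{eq:lower} with $k-1$
gives $\mathcal R\ge cV_k\theta^{-2}$. Together these bounds give
$\mathcal R\ge c\mathcal F(C\theta)$.

For Theorem~\ref{thm:matrix}(b), we have $V^\circ_{k+1}=\infty$. If
$k\le p/4$, apply Eq.~\eqref{eq:lower} with $0$ and with $k$. If $k>p/4$,
the second term of the claimed bound is smaller than the first by
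Condition~\ref{c2}, so the case $0$ suffices.\qed

\subsection{Proof of Proposition~\ref{prop:kpf}}
Write $\nu(x)=xM$, $x_i=X_i$ and $a_i=x_i/\sum_jx_j^2$. Since
$\E\|\sum_ia_iE_i\|^2\le Cp/n$, Eq.~\eqref{eq:short} shows that KRO-PRO-FAC
has risk at most $C/(n\theta^2)$. For the converse, use
Appendix~\ref{app:lower} with $k=0$ and the responses in place of the
summaries. Then $\delta=1$, and Eq.~\eqref{eq:score} has second moment at
most $Cp^2\theta^2$. Eqs.~\eqref{eq:reduce} and~\eqref{eq:vt} give the lower
bound $c/(n\theta^2)$ for every estimator.

KRO-PRO-FAC$(d)$ returns $\hat M=\bar M^{(d)}$, where
$\bar M=\sum_ia_iY_i^{(d)}$. We have
$\|\bar M-M\|\le Cn^{-1}\sum_i\|E_i\|$. By the Cauchy--Schwarz inequality,
the complement of $\mathcal G$ contributes at most
$C\theta^{-2}\sqrt n\,e^{-p}\le C/(n\theta^2)$ to the risk. On $\mathcal G$,
Eqs.~\eqref{eq:var}, \eqref{eq:psi} and~\eqref{eq:short} hold without
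quantization. With $k=1$ they give the stated upper bound.

It remains to exhibit a bias of relative order $\theta^{-2}$. Let
$(\sigma,u,v)$ be a singular triple of $M$ with $\sigma>0$. Let $P_1$ and
$P_2$ project onto the orthogonal complements of its column and row spaces.
Eq.~\eqref{eq:laurent} gives
\[
\Phi_2(M,E)v=-\sigma^{-1}P_1EP_2E^\top u.
\]
Take $\Sigma_2=I$ and $\Sigma_1=I+\frac12(uh^\top+hu^\top)$, where $h$ is a
unit vector with $P_1h=h$. By orthogonal invariance, the entries of $Z^\circ$
are uncorrelated with a common variance $\varsigma$, and $\varsigma\ge1/2$.
Hence
\[
\E\,\Phi_2(M,E^\circ)v=-\varsigma(p_2-d)h/(2\sigma).
\]
Since $\sum_ia_i/x_i\ge K^{-2}$, Eqs.~\eqref{eq:series}, \eqref{eq:size}
and~\eqref{eq:moment} yield
\[
\|\E[(\bar M-M)v\mid\mathcal G]\|\ge cs\theta^{-2}-Cs\theta^{-4}
\ge\tfrac12cs\theta^{-2}.
\]
Let $\hat P$ project onto the row space of $\hat M$. Then
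$(\bar M-\hat M)\hat P=0$, and
\[
\|(I-\hat P)v\|=\sigma^{-1}\|(I-\hat P)(M-\hat M)^\top u\|
\le\sigma^{-1}\|\hat M-M\|.
\]
On $\mathcal G$ we also have $\|\bar M-\hat M\|\le\|\bar M-M\|\le\sigma$.
Therefore $\|(\bar M-M)v\|\le2\|\hat M-M\|$ on $\mathcal G$. By Jensen's
inequality the risk is at least $c\theta^{-4}$.\qed

\subsection{Proof of Corollaries~\ref{cor:threshold} and~\ref{cor:loss}}
Put $L=n\eta=\min\{n,p^2/B\}\ge1$. For fixed $k$, Theorem~\ref{thm:matrix}
gives $n\theta^2\mathcal R\asymp1+L\theta^{2-4k}$, which is
Corollary~\ref{cor:threshold}.

For Corollary~\ref{cor:loss}, use the polynomial $(1-z/K^2)^{k-1}$ in
Eq.~\eqref{eq:dual} for $V_k$. This gives $V_k\ge c\gamma^k/n$ with
$\gamma=(1-K^{-4})^{-2}>1$. By Theorem~\ref{thm:scalar} and $\theta\ge C_0$,
\[
n\theta^2\mathcal R\ge c\min_{k\ge1}\max\{\gamma^k,L\theta^{-5k}\}
\ge cL^{\ln\gamma/(\ln\gamma+5\ln\theta)}.
\]
The exponent is at least $c/\ln\theta$.\qed

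\end{document}
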